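\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\newcommand{\one}{\mathds{1}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{Simplifying Generative Mode Coverage:\\ A Proof by One Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator can be close to its target in total variation and still omit a rare mode. Zhong, Mo, Xiao, Chen and Zheng showed that a uniform mixture of such generators, trained by repeatedly doubling the weight of poorly covered points, gives every set that is not exponentially small a fixed fraction of its target probability. We give a simpler proof of their theorem. Unrolling the update rule yields a linear inequality between three densities: the target, the mixture, and the final reweighted distribution. The theorem is the integral of this inequality. The proof takes four displayed formulas and uses only the definition of total variation and $e^y\ge 1+y$. It keeps the original algorithm and hypotheses, and it improves the coverage constant.
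\end{abstract}

\section{Introduction}\label{sec:intro}

Generative models are usually trained to reduce a statistical distance to a data distribution $P$. A rare mode may contribute little to that distance, so a well-trained model may never produce it. Zhong et al.~\cite{zhong} therefore proposed to ask for \emph{pointwise coverage}, meaning that the generated density $g$ and the target density $p$ satisfy
\begin{equation}\label{eq:goal}
g(x)\ge\psi\cdot p(x)
\end{equation}
throughout the data space, for a constant $\psi>0$.

Their algorithm trains generators $G_1,\dots,G_T$ in turn, each on a reweighted version $P_t$ of $P$. After round $t$ it doubles the weight of every point where $g_t<\delta p$. Their main theorem assumes that each $G_t$ is within total variation distance $\gamma$ of $P_t$. It concludes that the uniform mixture $G^*$ of the generators satisfies
\begin{equation}\label{eq:original}
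G^*(\cS)\ge\Big(1-\frac{\gamma+2\delta}{\ln 2}-\eta\Big)\,\delta\cdot P(\cS)
\qquad\text{whenever } P(\cS)\ge 2^{-\eta T}.
\end{equation}
The original proof goes through an auxiliary quantity, the expected number of rounds in which a random point of $\cS$ is left uncovered. We show that this detour is unnecessary, because the final weight of a point already bounds the mixture's density at that point.

\subsection{A One-Point Analysis}\label{sec:onepoint}

The idea is easiest to see when $P$ is uniform on $n$ points. Take $\gamma=0.1$ and $\delta=1/4$, and follow the training probability $p_t(x)$ of a single point $x$.

The points doubled in round $t$ have mass at most $1/4$ under $G_t$, and hence at most $0.35$ under $P_t$. So renormalizing divides $p_t(x)$ by at most $1.35$. Before that, $p_t(x)$ is multiplied by $2$ or by $1$. In both cases the multiplier is at least $2^{1-4g_t(x)/p(x)}$. The exponent is \emph{affine in the generator}, so the mixture density $g^*$ appears when we multiply over the rounds:
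\[
1\ \ge\ p_{T+1}(x)\ \ge\ \frac1n\left(\frac{2^{\,1-4g^*(x)/p(x)}}{1.35}\right)^{T}.
\]
Solving gives $g^*(x)/p(x)\ge 0.14-(\log_2 n)/(4T)$, which is a bound of the form~\eqref{eq:goal}.

\paragraph{From points to sets.}
In a general space the density $p_{T+1}$ can exceed $1$, and we only know that its integral is $1$. We therefore replace the exponential by a tangent line, which can be integrated term by term. This gives \textbf{i)} a linear inequality between $g^*$, $p$ and $p_{T+1}$ that holds at every point, and \textbf{ii)} the guarantee~\eqref{eq:original}, with a better constant, as its integral. Both are stated in Sec.~\ref{sec:coverage} and proved in full in Appendix~\ref{sec:proofs}.

\section{Related Work}\label{sec:rel}

Boosting has been applied to generative models in several ways. AdaGAN~\cite{adagan} builds an additive mixture, while Grover and Ermon~\cite{grover} and Cranko and Nock~\cite{cranko} combine models multiplicatively. These works control a divergence from the target. The work closest to ours is that of Zhong et al.~\cite{zhong}, to whom the coverage notion, the algorithm and the guarantee~\eqref{eq:original} are due. We know of no later proof of that guarantee, and we compare with theirs in Sec.~\ref{sec:insights}.

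The algorithm is an instance of multiplicative weights~\cite{ahk}, so part of its analysis could be delegated to a general regret bound. Bounds in terms of relative entropy~\cite{fs99} charge $\log(1/P(\cS))$ for competing with $P$ conditioned on $\cS$. This is also how quantile regret bounds are obtained (see \cite[Remark~2]{chernov}). That route still needs a proof of the regret bound and a translation from regret to coverage. We use no regret bound.

Our technique comes from boosting for classification. Unrolling a normalized update and using that the final distribution has mass one is the standard way to bound the training error of AdaBoost~\cite{fs97,ss99} and its margin distribution~\cite{sfbl}. What we add is the observation that the density ratio $g^*/p$ can itself serve as the margin, even though the algorithm only performs a threshold test, and that linearizing the resulting bound handles all sets at once.

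\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} is the procedure of~\cite{zhong}. As in their main theorem, the test that defines $B_t$ uses the exact density $g_t$. Estimated densities are discussed in Sec.~\ref{sec:insights}.

\begin{algorithm}[h]
\caption{Weight doubling (Zhong et al.~\cite{zhong})}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a target $P$, a number of rounds $T\ge1$, and a threshold $\delta\in(0,1)$.
\STATE Set $w_1=p$.
\FOR{$t=1,\dots,T$}
\STATE Train $G_t$ on the distribution $P_t$ whose density $p_t$ is proportional to $w_t$.
\STATE Let $B_t=\{x: g_t(x)<\delta p(x)\}$. Set $w_{t+1}=2w_t$ on $B_t$ and $w_{t+1}=w_t$ elsewhere.
\ENDFOR
\STATE \textbf{Output:} the mixture $G^*$ with density $g^*=\frac1T\sum_{t=1}^T g_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Normalized form.}
Let $P_{T+1}$ be the distribution whose density is proportional to $w_{T+1}$. Doubling $p_t$ on $B_t$ raises its total mass from $1$ to $1+P_t(B_t)$, so the update reads
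\begin{equation}\label{eq:update}
p_1=p,\qquad p_{t+1}=p_t\cdot\frac{2^{\one_{B_t}}}{1+P_t(B_t)}\qquad(t=1,\dots,T),
\end{equation}
where $\one_{B_t}$ is the indicator function of $B_t$.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Capital letters $P,P_t,Q,G,G_t,G^*$ denote probability distributions on a measurable space $\cX$. The matching lowercase letters denote their finite, nonnegative densities with respect to a common reference measure. Lebesgue measure gives the setting of~\cite{zhong}, and counting measure gives a finite dataset.

\paragraph{Total variation.}
By definition, $\TV(G\parallel Q)=\frac12\int|q-g|$. This equals $\int\max(q-g,0)$, because $q-g$ has integral zero. Hence $Q(B)\le G(B)+\TV(G\parallel Q)$ for every measurable set $B$.

\subsection{Coverage from a Pointwise Inequality}\label{sec:coverage}

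Fix $\gamma\ge0$ and $\eta\in(0,1)$, and put
\begin{equation}\label{eq:psi}
\psi=\big(1-\log_2(1+\gamma+\delta)-\eta\big)\,\delta .
\end{equation}
The computation in Sec.~\ref{sec:onepoint} suggests that a poorly covered point must end with a large weight. The following lemma (proved in Appendix~\ref{sec:proof_lem}) says this in a form that is linear in the densities.

\begin{restatable}{lemma}{pointwiselemma}\label{lem:pointwise}
If $\TV(G_t\parallel P_t)\le\gamma$ in every round of Algorithm~\ref{alg:main}, then at every point of $\cX$,
\[
\frac{T\ln 2}{\delta}\,\big(\psi p-g^*\big)\ \le\ 2^{-\eta T}p_{T+1}-p .
\]
\end{restatable}

The left-hand side is a positive multiple of the amount by which the mixture falls short of~\eqref{eq:goal}. The right-hand side has a nonpositive integral over any set of $P$-measure at least $2^{-\eta T}$. This gives the theorem (proved in Appendix~\ref{sec:proof_thm}).

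\begin{restatable}{theorem}{maintheorem}\label{thm:main}
If $\TV(G_t\parallel P_t)\le\gamma$ in every round of Algorithm~\ref{alg:main}, then every measurable set $\cS$ with $P(\cS)\ge2^{-\eta T}$ satisfies
\[
G^*(\cS)\ \ge\ \psi\cdot P(\cS)\ \ge\ \Big(1-\frac{\gamma+2\delta}{\ln2}-\eta\Big)\,\delta\cdot P(\cS).
\]
\end{restatable}

The outer inequality is Theorem~1 of~\cite{zhong}.

\subsection{Insights from the Proof}\label{sec:insights}

\paragraph{Comparison with the original proof.}
The argument in \cite[Appendices~E.1--E.3]{zhong} has four stages.
\begin{enumerate}
\item It bounds $P_t(B_t)$ by comparing both $p_t$ and $g_t$ with $\delta p$ and estimating three integrals. We apply the total variation bound to $B_t$ itself. No decomposition is needed, and $\delta$ is paid once instead of twice.
\item It bounds the growth of the total weight. This stage remains, as the denominator in~\eqref{eq:update}.
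\item It bounds the total weight from below, conditions on $\cS$, and applies Jensen's inequality to control the expected number of uncovered rounds.
\item It converts that expected number into a bound on $G^*(\cS)$ by a further chain of integrals.
\end{enumerate}
In place of the last two stages we use $\one_{B_t}\ge1-g_t/(\delta p)$ and one tangent line. Convexity is still at work in the tangent line, but there are no rounds to count, no conditional distribution, and no conversion back to $G^*$. The auxiliary notion of a $(\delta,\beta)$-cover is not needed either, and the set $\cS$ enters only in the final integration.

\paragraph{The constant.}
For the parameters $\gamma=0.1$, $\eta=0.01$ and $\delta=1/4$ considered in~\cite{zhong}, the coefficient in~\eqref{eq:original} is about $0.031$, whereas $\psi\approx0.139$. We do not claim that $\psi$ is optimal.

\paragraph{Where coverage can fail.}
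By Lemma~\ref{lem:pointwise}, $g^*(x)\ge\psi p(x)$ at every point with $p_{T+1}(x)\le2^{\eta T}p(x)$. The final weights thus certify coverage of individual points, even in a continuous space. If $P$ is uniform on $n$ points and $\eta T\ge\log_2n$, every data point passes this test.

\paragraph{Estimated densities.}
The proof uses only two properties of the doubled sets: an upper bound on $P_t(B_t)$, and the sum over $t$ of~\eqref{eq:affine}. Suppose, then, that the weights are doubled on any measurable sets $B_t$ with $P_t(B_t)\le\varepsilon$ and $\sum_t g_t\ge\kappa p\sum_t(1-\one_{B_t})$, for some $\kappa>0$. The same lines give the coverage constant $(1-\log_2(1+\varepsilon)-\eta)\kappa$. Taking $\kappa=\delta$ recovers Lemma~2 of~\cite{zhong}. Taking $\varepsilon=\gamma+\delta+\varepsilon'$ and $\kappa=\lambda\delta'$, with $\varepsilon',\lambda,\delta'$ as in their Appendix~E.5, recovers their guarantee for imperfect discriminators.

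\section{Conclusion}

The mode coverage theorem of Zhong et al.\ is the integral of a single inequality between densities, and that inequality can be read off the update rule. Proving it this way removes the intermediate counting argument, improves the constant, and identifies the points at which coverage may fail.

\appendix
\section{Proof Details}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pointwise}}\label{sec:proof_lem}

\pointwiselemma*

\begin{proof}
Since $g_t<\delta p$ on $B_t$,
\begin{equation}\label{eq:mass}
P_t(B_t)\ \le\ \gamma+G_t(B_t)\ \le\ \gamma+\delta .
\end{equation}
The lemma is trivial where $p=0$, so fix a point where $p>0$. There,
\begin{equation}\label{eq:affine}
\one_{B_t}\ \ge\ 1-\frac{g_t}{\delta p},
\end{equation}
because the right-hand side is always at most $1$, and is at most $0$ outside $B_t$. Now unroll~\eqref{eq:update} using~\eqref{eq:mass} and~\eqref{eq:affine}, substitute the definition~\eqref{eq:psi} of $\psi$, and apply $2^y\ge1+y\ln2$:
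\[
2^{-\eta T}p_{T+1}
\ \ge\ p\prod_{t=1}^T\frac{2^{\,1-\eta-g_t/(\delta p)}}{1+\gamma+\delta}
\ =\ p\cdot2^{\,T(\psi-g^*/p)/\delta}
\ \ge\ p+\frac{T\ln2}{\delta}\,\big(\psi p-g^*\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_thm}

\maintheorem*

\begin{proof}
Integrating Lemma~\ref{lem:pointwise} over $\cS$ and using $P_{T+1}(\cS)\le1$ gives
\[
\frac{T\ln2}{\delta}\,\big(\psi P(\cS)-G^*(\cS)\big)\ \le\ 2^{-\eta T}-P(\cS)\ \le\ 0 ,
\]
which is the first inequality. The second holds because $\ln(1+\gamma+\delta)\le\gamma+\delta\le\gamma+2\delta$.
\end{proof}

\end{document}
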